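# Passive Dendrites Under Steady Excitation Need Exponential Precision to Combine Two Majorities

Claude

*Autonomous unpublished manuscript*

## Abstract

Cazé, Humphries and Gutkin modelled passive dendrites by saturating sub-units. They showed that one sub-unit per clause of the conjunctive normal form (CNF) suffices to compute any positive Boolean function. We determine how far a conductance-based passive neuron, with only excitatory synapses, can improve on this construction when it must test two conditions on separate streams of $n$ inputs. First, if the soma is read at a fixed time or at steady state with voltage margin $\gamma$, then one of the conditions has at most $2\gamma^{-\lceil\log_2 2n\rceil}$ clauses. This holds for every morphology and synaptic time course, and the exponent is asymptotically sharp. Second, for the same readouts we find the exact optimal margin for "at least $k$ active inputs in each stream". It is exponentially small in $k$ when $n\ge 2k-1$, whereas two ideal saturating sub-units achieve $1/(2k)$. Third, at steady state, even with unlimited precision, a tree with $N$ compartments and depth $d$ can combine two conditions only if one has at most $n^{O(d+\log N)}$ clauses. For two thresholds, two unbranched dendrites of depth $k\ln2+O(1)$ suffice, but depth $(1/2-\varepsilon)k$ forces exponential size when $n\ge2k-1$. Finally, we prove a weaker but nearly tight bound for neurons that combine two majorities through their peak voltage.

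## Author Summary

A passive dendrite saturates, and a neuron with ideal saturating branches can easily check that each of two sources supplies enough evidence. We show that passive membrane under steady excitation cannot do this robustly. One compartment can count the active inputs of one source. Checking for a majority in both sources, however, leaves an exponentially small voltage difference between right and wrong answers, whatever the shape of the cell. Even if arbitrarily small differences can be detected, the cell needs either long chains of interacting compartments or exponentially many compartments. For this task, electrical coupling along a dendrite is a resource.

## Introduction

Excitatory inputs to a passive dendrite sum sub-linearly, because each one reduces the driving force for the others [1,2]. Cazé, Humphries and Gutkin [3] represented this effect by a sub-unit that is linear up to a threshold and constant above it. They found that one such sub-unit already gives access to linearly non-separable functions. They also proved that one sub-unit per CNF clause gives access to all positive functions ([3], Proposition 2).

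Their stellate cell model computes the dual feature binding problem, $(x_1\vee x_2)\wedge(x_3\vee x_4)$, which they relate to binaural coincidence detection [4]. This is the smallest non-separable instance of a general task: fire when a condition $f$ holds on one input stream and a condition $g$ holds on another. Ideal sub-units can solve some such tasks far more cheaply than the CNF suggests. Two of them test for a majority in each stream, although the CNF is exponentially long.

Related work has compared spiking and saturating sub-units within normal-form architectures [5], used saturation to reduce the range of synaptic weights [6], and fitted conductance-based models to continuous functions [7]. These studies do not bound what an arbitrary passive morphology can do on this task.

Conjunctions have a longer history in the theory of perceptrons [8]. The conjunction of two majorities is the sign of a polynomial of degree $O(\log n)$ [9]. Sherstov proved this degree optimal, by showing that a representation of $f\wedge g$ yields approximations of $f$ and $g$ separately [10]. The corresponding function class has dimension complexity $n^{\Theta(\log n)}$ [11]. By Cramer's rule, the degree bound implies that a passive neuron at steady state needs $\Omega(\log n)$ compartments, and by [9] degree can give no more. Our exponential bounds use positivity, as do Green's lower bound for monotone perceptrons [12] and the failure of closure under intersection proved with non-negative juntas in [13].

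We ask three questions. (1) For which conditions can passive membrane achieve a much better margin than the CNF construction? (2) Can unlimited precision replace a large number of compartments? (3) Does reading the peak voltage remove the obstacle?

All three answers start from one observation, a positive counterpart of Sherstov's decomposition. In one of the two streams, any input that completes the condition must halve the remaining voltage deficit. We show that halving the deficit at many different input patterns costs margin and, at steady state, also costs size or depth.

## Modelling passive membrane and two input streams

A *passive neuron* has $N$ compartments, of which compartment $0$ is the soma. Voltage is scaled so that rest is $0$ and the excitatory reversal potential is $1$. When the set of active inputs is $P$,

$$c_a\dot V_a=-\ell_aV_a+\sum_b\kappa_{ab}(V_b-V_a)+\sum_{i\in P}w_{ai}(t)(1-V_a),\qquad V_a(0)=0. \tag{1}$$

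Capacitances $c_a$ and leaks $\ell_a$ are positive, and couplings $\kappa_{ab}=\kappa_{ba}$ are non-negative. The synaptic conductances $w_{ai}(t)\ge0$ are bounded and piecewise continuous. An input may contact any number of compartments. There is no inhibition and there are no voltage-gated channels.

A *timed* readout $R(P)$ is the somatic voltage at a time fixed in advance, or a fixed weighted average of such voltages. We count the *steady state* under constant conductances as a timed readout. A *peak* readout is the maximum of $V_0$ over a window $[0,T]$. The neuron computes a non-constant function with *margin* $\gamma>0$ if every true pattern gives a response at least $\gamma$ above that of every false pattern.

The neuron is a *tree* if its non-zero couplings form a tree. Its *depth* is the largest number of compartments on a path from the soma, counting the soma. A *star* has depth $2$ and is the biophysical counterpart of the two-stage model of [3].

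The inputs form two disjoint streams $I$ and $J$ of size $n$, with active sets $X\subseteq I$ and $Y\subseteq J$. Throughout, $f$ and $g$ are non-constant positive functions, and $f\wedge g$ means $f(X)\wedge g(Y)$. We write $\mathrm{cl}(f)$ for the number of clauses in the complete positive CNF of $f$. Our main example is

$$Q_{n,k}(X,Y)=1\iff |X|\ge k\ \text{ and }\ |Y|\ge k,\qquad 1\le k\le n.$$

Each of its two conditions has $\binom n{k-1}$ clauses. The dual feature binding problem is $Q_{2,1}$, and $Q_{2k-1,k}$ is the conjunction of two majorities.

In the model of [3], $Q_{n,k}$ is easy. The response $(\min(|X|,k)+\min(|Y|,k))/(2k)$ lies in $[0,1]$ and has margin $1/(2k)$. Even one linear and one saturating sub-unit suffice, through the test $|X|+(n+1)\min(|Y|,k)\ge(n+2)k$. Each condition alone is also easy for Eq. 1: a single compartment with response $|X|/(k+|X|)$ has margin $1/(4k-2)$.

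## Results

The Lemmas and the cited combinatorial tools are given in Materials and Methods.

### The voltage margin of a conjunction

**A large margin forces a short CNF.** The first bound holds for all pairs of conditions and does not depend on the size of the neuron.

*Proposition 1.* If a passive neuron with a timed readout computes $f\wedge g$ with margin $\gamma$, then

$$\min(\mathrm{cl}(f),\mathrm{cl}(g))\le 2\gamma^{-\lceil\log_2 2n\rceil}.$$

Conversely, stars with $2\,\mathrm{cl}(f)+1$ compartments compute $f\wedge f$ at steady state with margins approaching $1/(2\,\mathrm{cl}(f))$.

*Proof.* Take the random set $C$ of Lemma 1, and name the streams as in Lemma 2. Let $X$ be a maximal false set of $f$. The event $\emptyset\ne C\subseteq I\setminus X$ has probability $\alpha(X)\ge\gamma$. Given this event, an input $i\in I\setminus X$ is absent from $C$ with probability $\alpha(X+i)/\alpha(X)\le1/2$.

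Draw $r=\lceil\log_2 2n\rceil$ independent copies of $C$. Their union equals $I\setminus X$ with probability at least $\gamma^r(1-n2^{-r})\ge\gamma^r/2$. These events are disjoint for the $\mathrm{cl}(f)$ choices of $X$, which proves the bound.

For the converse, apply Lemma 3 with $h=0$ and a uniformly chosen clause of $f$. ∎

Thus $f\wedge f$ can be computed with an inverse quasi-polynomial margin exactly when the CNF construction already achieves such a margin.

**The best margin for two thresholds has an exact formula.** Let $\gamma^*(n,k)$ be the supremum of the margins for $Q_{n,k}$ over all passive neurons and timed readouts.

*Proposition 2.* With $p_t(s)=\binom st/\binom nt$,

$$\gamma^*(n,k)=\max_{0\le s<n}\left(\tfrac12p_{k-1}(s)-p_k(s)\right), \tag{2}$$

where $s$ is an integer. Stars at steady state approach this value. Moreover,

$$\frac{(k-1)^{k-1}}{(2k)^k}\ \le\ \gamma^*(n,k)\ \le\ \frac12\left(\frac{n+k-1}{2n}\right)^{k-1},$$

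with $0^0=1$. The left-hand side is the limit as $n\to\infty$ with $k$ fixed.

*Proof.* Let $\bar\alpha_t$ and $\bar\beta_t$ be the averages, over sets of size $t$, of the deficits in Lemma 2. Eq. 5 gives

$$\gamma\le\tfrac12(\bar\alpha_{k-1}+\bar\beta_{k-1})-\bar\alpha_k-\bar\beta_k.$$

The right-hand side is an expectation over $C$. A non-empty $C$ that lies in one stream and omits $s$ of its inputs contributes $\frac12p_{k-1}(s)-p_k(s)$. Any other $C$ contributes $0$. The maximum in Eq. 2 is positive, as $s=k-1$ shows, so it bounds $\gamma$.

To approach this bound, use Lemma 3 with $h=0$ and a uniformly random set of size $n-s$. In the limit, $1-R\le p_k(s)$ on true patterns and $1-R\ge\frac12p_{k-1}(s)$ on false ones.

If instead $C$ omits each input independently with probability $q$, the same construction gives $q^{k-1}(\frac12-q)$. This is largest at $q=(k-1)/(2k)$, which gives the lower estimate. It is also the limit, because $p_t(s)-(s/n)^t\to0$ uniformly in $s$.

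For the upper estimate, write the expression in Eq. 2 as $p_{k-1}(s)\left(\frac12-\frac{s-k+1}{n-k+1}\right)$. It is positive only if $k-1\le s<(n+k-1)/2$, and $p_{k-1}(s)\le(s/n)^{k-1}$. ∎

In particular, $\gamma^*(n,k)\le\frac12(3/4)^{k-1}$ whenever $n\ge2k-1$. The loss is already large at modest sizes. For $n=100$ and $k=10$, the maximum is at $s=49$ and is about $6.5\times10^{-5}$. With a driving force of 65 mV this is about 4 µV, against 3.25 mV for ideal sub-units with the same range.

Proposition 2 also shows that Proposition 1 is sharp. Let $k\to\infty$ with $k=n^{o(1)}$. A margin $\gamma=2^{-k-O(\log k)}$ is attainable, and each condition has $n^{(1-o(1))k}=\gamma^{-(1-o(1))\log_2n}$ clauses.

### The number of compartments needed at steady state

**Unlimited precision does not replace size or depth.** We now accept any positive margin and arbitrary real conductances.

*Proposition 3.* If a passive tree with $N$ compartments and depth $d$ computes $f\wedge g$ at steady state, then

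$$\min(\mathrm{cl}(f),\mathrm{cl}(g))\le\sum_{j\le\max(40d,\ 100\log_2N)}\binom nj.$$

*Proof.* Name the streams as in Lemma 2. Suppose that the maximal false sets of $f$ shatter a set of size $v\ge40d$, and apply Lemma 5 with $t=\lfloor v/2\rfloor$. There are at least $v/5$ integers $j$ between $v/4$ and $v/2$. For each of them, $d/j\le1/10$ and $\pi_j\ge1/4-1/v\ge1/5$. Since $\mathrm{kl}(0.1\,\|\,0.2)>0.036$, we get $\ln N\ge0.0072v$, and so $v\le100\log_2N$. Sauer's lemma completes the proof. ∎

For example, if $f$ has $2^{\Omega(n)}$ clauses, then $f\wedge f$ needs depth $\Omega(n)$ or size $2^{\Omega(n)}$.

**Compartments in series can replace exponentially many independent sub-units.** Let $N(n,k,d)$ be the least number of compartments in a passive tree of depth at most $d$ that computes $Q_{n,k}$ at steady state.

*Proposition 4.*

(a) If $d\ge\lceil(k+1)\ln2\rceil+2$, then $N(n,k,d)=O(k)$ for all $n$, using two unbranched dendrites.

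(b) If $k\ge3$ and $d\le(k-1)\ln2$ are fixed, then $N(n,k,d)\to\infty$ as $n\to\infty$.

(c) If $n\ge2k-1$, $0<\varepsilon<1/2$ and $d\le(1/2-\varepsilon)k$, then $\ln N(n,k,d)\ge\varepsilon^3k/4-1$.

(d) If $2\le d\le k\ln2$, then $N(n,k,d)=O(k^32^ke^{-d}\log n)$. If also $k\to\infty$ with $d=o(k)$, $k=o(n)$ and $\log\log n=o(k)$, then $N(n,k,d)=2^{k+o(k)}$.

*Proof of the upper bounds.* The trees of Lemma 3 eventually compute $Q_{n,k}$ provided that

$$\min_{|X|=k-1}\sigma(X)>2\max_{|X|=k}\sigma(X). \tag{3}$$

Put $\tau=(1+1/k)^h$, so that $e^{h/(k+1)}\le\tau\le e^{h/k}$, with strict inequalities if $h>0$. For (a), take $C=\emptyset$ and $h=\lceil(k+1)\ln2\rceil$. Then $\tau>2$, which is Eq. 3.

For (d), take $h=d-2$, so that $\tau\le2$, and put $q=\frac\tau2(1-\frac1k)$. Draw $L=\lceil12k^3q^{-k}\ln(n+1)\rceil$ independent sets, each omitting every input independently with probability $q$. Let $\rho(X)$ be the fraction of them that miss $X$. We want

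$$\rho(X)\ge\left(1-\tfrac1{2k}\right)q^{k-1}\ \text{ if }|X|=k-1,\qquad \rho(X)\le\left(1+\tfrac1{2k}\right)q^k\ \text{ if }|X|=k.$$

By Chernoff's bound, each of these $\binom{n+1}k$ inequalities fails with probability at most $\exp(-q^kL/(12k^2))\le(n+1)^{-k}$. Some draw therefore satisfies them all. Let $C$ be uniform on that draw. Eq. 3 follows from $1-\frac1{2k}>(1+\frac1{2k})(1-\frac1k)$. Finally, $q^{-k}\le4\cdot2^ke^{-hk/(k+1)}\le8\cdot2^ke^{-h}$, which gives the stated size.

*Proof of the lower bounds in (c) and (d).* Every set of size $k-1$ is a maximal false set. Lemma 5 therefore applies with $A=I$, $t=k-1$ and

$$\pi_j=\frac12-\frac{k-j+2}{2(n-j+1)}.$$

In (d), uniformly for $\sqrt{dk}\le j\le k-1$, we have $d/j\to0$ and $\pi_j\to1/2$. Each of these $k-o(k)$ terms contributes $\ln2-o(1)$.

In (c), the claim is trivial unless $\varepsilon k\ge2$. There are at least $\varepsilon k/2-1$ integers $j$ with $(1-\varepsilon/2)k\le j\le k-1$. For these, $d/j\le\frac12-\frac{3\varepsilon}4$ and $\pi_j\ge\frac12-\frac\varepsilon4-\frac1k$. Pinsker's inequality gives

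$$\ln N\ge2k\left(\tfrac\varepsilon2-\tfrac1k\right)^3\ge\varepsilon^3k/4-1.$$

*Proof of (b).* Since $(1+\frac1{k-1})^d<2$, we can fix $\eta>0$ and a positive integer $b$ such that $\mu=1+\frac{1+\eta}{k-1}$ satisfies $\mu^{-d}>\frac12+\frac1b$. Suppose that a bounded number of compartments suffices for arbitrarily large $n$, and name the streams as in Lemma 2.

For inputs $i<j$ in $I$, call compartment $a$ *rising* if $w_{aj}>(1+\eta)w_{ai}$, *falling* if $w_{ai}>(1+\eta)w_{aj}$, and *flat* otherwise. By Ramsey's theorem, for large $n$ there is a sequence of inputs, as long as we wish, along which each compartment has a single type. Keeping sufficiently spaced members gives $k-1+b$ inputs along which the weights on every non-flat compartment change by a factor of at least $k-1$ at each step.

Let $X$ consist of the first of these inputs, the last, and $k-3$ others. Let $B$ be the remaining $b$ inputs. For all three types of compartment,

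$$w_{ai}\le(\mu-1)\sum_{j\in X}w_{aj}\qquad(i\in B).$$

Lemma 4(iii) now gives $\phi_a(i|X)<\frac12-\frac1b$ for all $a$ and all $i\in B$. This contradicts Lemma 4(iv). ∎

Parts (a) and (b) locate the depth at which the size becomes independent of $n$: it is $k\ln2+O(1)$. Part (a), and part (d) with $d=2$, also show that the terms $d$ and $\log N$ in Proposition 3 can be improved only by constant factors.

### Reading the peak voltage

A neuron that fires whenever it crosses threshold can try different tests at different times. With unlimited time it could try every true pattern in turn, so a bound must account for duration. Let $\Lambda$ be the window length $T$ times the supremum of $|\dot V_0|$ over the window and over all patterns.

*Proposition 5.* If $n\ge2k-1$ and a passive neuron with a peak readout computes $Q_{n,k}$ with margin $\gamma$, then

$$\frac{\Lambda}{\gamma^2}\ge\frac{2^{\sqrt{k/5}}}{128k^2}.$$

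For $n=2k-1$, a star achieves $\Lambda/\gamma^2=2^{O(\sqrt k\log k)}$ as $k\to\infty$.

*Proof.* Silence surplus inputs so that $n=2k-1$. Choose $\Theta$ so that false patterns never exceed $\Theta$ and true patterns reach $\Theta+\gamma$. Sample the midpoints of $L=\lceil\Lambda/\gamma\rceil$ equal parts of the window. Every true pattern reaches $\Theta+\gamma/2$ at some sample time. Also $L\le2\Lambda/\gamma$, because $\Lambda\ge\gamma$.

At sample time $l$, define the deficits $\alpha_l,\beta_l$ as in Lemma 2. Let $\theta_l$ be the response to $I\cup J$ minus $\Theta$. Both deficits are at least $\theta_l$ on sets of size $k-1$. By Eq. 4, each true pair has a sample time with

$$\alpha_l(X)+\beta_l(Y)\le\theta_l-\gamma/2.$$

Say that $l$ *certifies* a $k$-set if $\theta_l\ge\gamma/2$ and the deficit of that set is at most $\theta_l/2$. In each pair of $k$-sets $(X,Y)$, at least one is certified. Hence all $k$-sets of one stream are certified, and some time certifies at least a fraction $1/L$ of them. Lemma 6 gives $k\le5\log_2^2(128k^2\Lambda/\gamma^2)$, as required.

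For the construction we use the standard depth-three circuit for majority (see [14]). Put $b=\lceil\sqrt n\rceil$ and divide each stream into at most $b$ blocks of size at most $b$. Share the quota $k$ among the blocks of each stream in all possible ways. This writes $Q_{n,k}$ as an OR of at most $(b+1)^{2b}$ positive CNFs. Repeat clauses so that each CNF has exactly $m=2b2^b$.

Take a star with $m$ dendritic compartments and put $K=24m$. Use unit capacitances, somatic leak $1$, dendritic leaks $K^2$ and couplings $K/m$. To present a CNF, give the inputs of its $a$-th clause weight $K^3$ on compartment $a$. The steady somatic voltage is then within $3/K=1/(8m)$ of the fraction of satisfied clauses.

Present the CNFs in turn, each for time $\ln(8m)$ and followed by an equally long silence. The maximum-norm distance to the current steady state decays at least as fast as $e^{-t}$, so each interval ends within $1/(8m)$ of that state. During a presentation and the following silence, the presentation's steady state plus $1/(8m)$ is a supersolution of Eq. 1, and so bounds the voltage. True patterns therefore reach $1-1/(4m)$, while false patterns never exceed $1-3/(4m)$. Thus $\gamma=1/(2m)$ is a margin, and $\Lambda\le2(K+1)(b+1)^{2b}\ln(8m)$. ∎

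## Discussion

For every function $f\wedge f$, the CNF construction of [3] is optimal for passive membrane up to a quasi-polynomial change. This holds for the margin under any timed readout, and for the size of steady-state trees of polylogarithmic depth. The quasi-polynomial slack is real, as two thresholds show. The ideal saturating sub-unit obeys neither bound.

### Saturating sub-units as a model of passive dendrites

Our results agree with the stellate cell simulation of [3]. That simulation concerns $k=1$, where the optimal margin is $1/2$. Passive membrane can imitate a sub-unit that one input saturates. Under a timed readout it cannot imitate one that stays linear over many inputs and then stops abruptly. Economies that rely on such a corner need not carry over to passive cells.

Electrical coupling is often viewed as a loss of independent sub-units. Proposition 4 shows that it can also be a gain. For $n=k^2$, a star needs $2^{k+o(k)}$ compartments at steady state, whereas two cables need $O(k)$. The cables use extreme conductance ratios and have a tiny margin, so they mark a limit of the model and are not a proposal for a real cell.

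### The role of each assumption

The restriction to excitation is necessary. The polynomial of [9] for two majorities has integer coefficients of total size $2^{O(\log^2n)}$. Expanded in the variables $1-x_i$, it is a constant plus a signed sum of clauses. A star that uses hyperpolarizing synapses for the negative terms therefore has margin $2^{-O(\log^2n)}$. Inhibition thus improves the margin exponentially, even though the function is positive.

Steady state is necessary for the size bounds. In the limit of a brief, strong conductance pulse, a compartment is left at voltage $1-q^{|X|}$, with $q$ set by the pulse. Two such compartments with $q<1/2$, attached symmetrically to a soma, compute $Q_{n,k}$ at a fixed later time. Their margin still obeys Proposition 2.

Two gaps remain. We do not know whether the size is exponential in $k$ for depths between $k/2$ and $k\ln2$. Proposition 5 leaves a logarithmic gap in the exponent, and its constants make it informative only for large $k$.

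## Materials and Methods

### Boolean algebra and combinatorial tools

We write $X+i$ and $X-i$ for adding and removing one input.

**Clauses.** A function is positive if activating inputs never turns it off. The clauses of its complete positive CNF are the complements of its maximal false sets.

**Submodularity.** A set function $Z$ is submodular if $Z(X+i)-Z(X)$ is non-increasing in $X$, for $i\notin X$. Non-decreasing submodular functions are closed under sums and under composition with non-decreasing concave functions.

**Relative entropy.** We write $\mathrm{kl}(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$. This function is jointly convex and increases as its arguments move apart. Pinsker's inequality states that it is at least $2(p-q)^2$.

**Sauer's lemma** [15]. A family *shatters* $A$ if every subset of $A$ is the intersection of $A$ with a member. A family of subsets of an $n$-set that shatters no set larger than $v$ has at most $\sum_{j\le v}\binom nj$ members.

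**The coding lemma of Paturi, Pudlák and Zane** [16]. Consider a CNF on $n$ variables with at most $u$ literals per clause. For a satisfying assignment $X$, let $s(X)$ count the single-variable flips that falsify the CNF. Then $\sum_X2^{s(X)/u}\le2^n$, the sum being over satisfying assignments.

**Steady state.** With $U_a=1-V_a\in[0,1]$ and $w_a(P)=\sum_{i\in P}w_{ai}$, the steady state of Eq. 1 solves $M(P)U=\ell$. Here $M_{aa}=\ell_a+\sum_{b\ne a}\kappa_{ab}+w_a(P)$, and $M_{ab}=-\kappa_{ab}$ for $a\ne b$. This matrix is symmetric and positive definite.

### Lemmas behind the propositions

The first lemma is a form of the classical random-walk description of electrical networks and dendrites [17,18].

**Lemma 1.** For any passive neuron with a timed readout, there is a random set $C$ of inputs such that $R(P)=\Pr[C\cap P\ne\emptyset]$ for all $P$.

**Proof.** Start a particle in a compartment at time $t$ and run it backwards to time $0$. In compartment $a$ at time $t'$, it jumps to $b$ at rate $\kappa_{ab}/c_a$, dies at rate $\ell_a/c_a$, and collects label $i$ at rate $w_{ai}(t')/c_a$. Let $C$ be the set of labels collected. Its law does not depend on $P$.

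By conditioning on the first instant, the probability that $C$ meets $P$, as a function of the starting compartment and time, solves Eq. 1. It vanishes at $t=0$, so it equals the voltage. Start the particle at the soma. Averages and limits of distributions on a finite set are again distributions, which covers the other timed readouts. ∎

**Lemma 2.** For a timed readout, define the deficits

$$\alpha(X)=R(I\cup J)-R(X\cup J),\qquad\beta(Y)=R(I\cup J)-R(I\cup Y).$$

Then $\alpha(X)=\Pr[\emptyset\ne C\subseteq I\setminus X]$, similarly for $\beta$, and

$$\alpha(X)+\beta(Y)\le R(I\cup J)-R(X\cup Y). \tag{4}$$

If the neuron computes $f\wedge g$ with margin $\gamma$, there is $\theta\ge\gamma$ such that

$$\alpha\ge\theta\text{ on }f^{-1}(0),\qquad\beta\ge\theta\text{ on }g^{-1}(0),\qquad\alpha(X)+\beta(Y)\le\theta-\gamma\text{ on true pairs}. \tag{5}$$

After exchanging the streams if necessary, $\alpha(X+i)\le\alpha(X)/2$ for every maximal false set $X$ of $f$ and every $i\in I\setminus X$.

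**Proof.** The formulas for the deficits follow from Lemma 1. The right-hand side of Eq. 4 is the probability that $C$ is non-empty and misses $X\cup Y$. This event contains the two disjoint events that define the deficits.

Let $\theta$ be $R(I\cup J)$ minus the largest false response. Eq. 5 then follows from Eq. 4 and the margin. The true sets $X$ and $Y$ can be chosen independently, so one of the deficits is at most $\theta/2$ on all its true sets. Call that deficit $\alpha$. ∎

**Lemma 3.** Identify $J$ with a copy of $I$. Let $C$ be a random subset of $I$ with $L$ possible values, let $h\ge0$ be an integer, and put

$$\sigma(X)=\Pr[C\cap X=\emptyset]\,(1+|X|)^{-h}.$$

There are trees of depth $h+2$, with $2(h+L)+1$ compartments, whose steady-state responses converge to $1-\frac12(\sigma(X)+\sigma(Y))$.

**Proof.** Give each stream a chain of compartments $1,\dots,h$ leaving the soma. Couple $j-1$ to $j$ with conductance $K^j$, and give every input of the stream weight $K^{j+1}$ on compartment $j$.

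For each value $D$ of $C$, attach a tip to compartment $h$, which is the soma if $h=0$. This tip has coupling $K^{h+1}\Pr[C=D]$, leak $K^{h+2}$, and weight $K^{h+3}$ from each input in $D$. All other leaks equal $1$.

Let $K\to\infty$. At tip $D$, the value of $U$ tends to $1$ if $D\cap X=\emptyset$ and to $0$ otherwise. Write $U_{h+1}$ for the probability-weighted mean over the tips. Dividing the equation for compartment $j$ by $K^{j+1}$ gives $(1+|X|)U_j=U_{j+1}+o(1)$. At the soma, $2U_0=U_1+U_1'+o(1)$, where the prime denotes the other stream. These relations give the limit. ∎

**Lemma 4.** Suppose that a tree of depth at most $d$ computes $f\wedge g$ at steady state, with streams named as in Lemma 2. There are numbers $\phi_a(i|X)\in[0,1]$, for each compartment $a$, $X\subseteq I$ and $i\in I\setminus X$, with the following properties.

(i) $\phi_a(i|X)$ is non-increasing in $X$.

(ii) $\sum_{i\in X}\phi_a(i|X-i)\le d$.

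(iii) If $\mu\ge1$ and $w_{bi}\le(\mu-1)w_b(X)$ for all compartments $b$, then $\phi_a(i|X)\le1-\mu^{-d}$.

(iv) If $X$ is a maximal false set of $f$ and $\emptyset\ne B\subseteq I\setminus X$, then $\sum_{i\in B}\phi_a(i|X)\ge|B|/2-1$ for some $a$.

**Proof.** Write $M_X=M(X\cup J)$ and $G_a(X)=(M_X^{-1})_{0a}$. Let $\kappa_b$ be the coupling from $b$ to its parent, with $\kappa_0=0$. Gaussian elimination from the tips produces the pivots

$$Z_b(X)=\ell_b+\kappa_b+w_b(X\cup J)+\sum_{e\text{ child of }b}\kappa_e\left(1-\frac{\kappa_e}{Z_e(X)}\right).$$

It gives $G_0=1/Z_0$, and $G_e=G_b\kappa_e/Z_e$ for each child $e$ of $b$. Hence $G_a$ is a positive constant divided by the product of the at most $d$ pivots on the path to $a$.

By induction from the tips, $Z_b>\kappa_b$, and $Z_b$ is non-decreasing and submodular in $X$. The same induction shows that it is non-decreasing and concave in the vector of synaptic conductances. Define

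$$\phi_a(i|X)=1-\frac{G_a(X+i)}{G_a(X)}=1-\prod_{b\text{ on the path to }a}\frac{Z_b(X)}{Z_b(X+i)}.$$

For (i), each quotient $(Z_b(X+i)-Z_b(X))/Z_b(X)$ is non-increasing in $X$.

For (ii), we have $\phi_a(i|X-i)\le\sum_b(Z_b(X)-Z_b(X-i))/Z_b(X)$, summed along the path. Submodularity gives the standard self-bounding inequality (see [19])

$$\sum_{i\in X}(Z_b(X)-Z_b(X-i))\le Z_b(X)-Z_b(\emptyset)\le Z_b(X).$$

Each pivot therefore contributes at most $1$.

For (iii), a non-negative, non-decreasing concave function grows by at most a factor $\mu$ when each of its arguments does.

For (iv), let $U^X=M_X^{-1}\ell$. Then $M_X(U^X-U^I)=(M_I-M_X)U^I$, so

$$\alpha(X)=\sum_a\alpha_a(X),\qquad\alpha_a(X)=U_a^I\,w_a(I\setminus X)\,G_a(X).$$

Each $\alpha_a$ is non-negative. By Lemma 2, $\alpha(X)>0$ and $\sum_{i\in B}\alpha(X+i)\le\frac{|B|}2\alpha(X)$. Some $a$ with $\alpha_a(X)>0$ must satisfy the same inequality. For this $a$,

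$$\frac{\alpha_a(X+i)}{\alpha_a(X)}\ge1-\phi_a(i|X)-\frac{w_{ai}}{w_a(I\setminus X)}.$$

The last fractions sum to at most $1$ over $i\in B$, which gives (iv). ∎

The next lemma compares the effect of an input just added to a random pattern with the effect of an input not yet added. The first estimate is a backwards analysis in the sense of Seidel [20].

**Lemma 5.** In the setting of Lemma 4, let the tree have $N$ compartments. Let $A\subseteq I$ have size $v$, and let $t<v$. Suppose that every $t$-subset of $A$ equals $X\cap A$ for some maximal false set $X$ of $f$. Then

$$\ln N\ge\sum_{\substack{1\le j\le t\\ d/j\le\pi_j}}\mathrm{kl}(d/j\,\|\,\pi_j),\qquad\pi_j=\frac{v-t-2}{2(v-j+1)}.$$

**Proof.** By Lemma 4(iv) and (i), each $t$-subset $S$ of $A$ has a compartment $a$ with

$$\sum_{i\in A\setminus S}\phi_a(i|S)\ge\frac{v-t-2}2. \tag{6}$$

Some fixed $a$ serves a family $\mathcal F$ of at least $\binom vt/N$ such sets. Choose a uniform member of $\mathcal F$ and list it in uniformly random order as $i_1,\dots,i_t$. Put $S_j=\{i_1,\dots,i_j\}$.

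The relative entropy of this list, with respect to uniform sampling from $A$ without replacement, is $\ln(\binom vt/|\mathcal F|)\le\ln N$. By the chain rule it equals $\sum_jE_j$. Here $E_j\ge0$ is the expected relative entropy of $i_j$, given the past, with respect to the uniform law on $A\setminus S_{j-1}$.

At step $j$, toss a coin with probability $\phi_a(i_j|S_{j-1})$ of heads. Given $S_j$, the input $i_j$ is uniform in $S_j$. By (ii), the overall probability of heads is therefore at most $d/j$.

Now keep the past and draw $i_j$ uniformly from $A\setminus S_{j-1}$ instead. The set $S_{j-1}$ lies in some $S\in\mathcal F$. By Eq. 6 and (i), the probability of heads is at least $\pi_j$ for every possible past.

Passing from $i_j$ to the coin cannot increase relative entropy. Averaging over the past and using joint convexity gives $E_j\ge\mathrm{kl}(d/j\,\|\,\pi_j)$ whenever $d/j\le\pi_j$. ∎

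**Lemma 6.** Let $|I|=n=2k-1$, let $C$ be a random set, and put $\alpha(X)=\Pr[\emptyset\ne C\subseteq I\setminus X]$. Suppose that $\alpha\ge\theta>0$ on all $(k-1)$-sets and that $\alpha\le\theta/2$ on at least a fraction $1/L$ of the $k$-sets. Then $k\le5\log_2^2(32k^2L/\theta)$.

**Proof.** There are at least $2^n/(2kL)$ such $k$-sets. Put $u=\lceil\log_2(16k^2L/\theta)\rceil$, and call $X'$ *exceptional* if

$$\Pr[|C|>u,\ C\subseteq I\setminus X']>\theta/4.$$

These probabilities sum to at most $2^{n-u}$ over all $X'\subseteq I$, so at most $2^n/(4k^2L)$ sets are exceptional. Each $(k-1)$-set lies in $k$ sets of size $k$. Discarding the $k$-sets that contain an exceptional $(k-1)$-set leaves a family $\mathcal F$ of size at least $2^n/(4kL)$. For $X\in\mathcal F$ and $i\in X$,

$$\Pr[C\subseteq I,\ |C|\le u,\ C\cap X=\{i\}]\ge\alpha(X-i)-\alpha(X)-\theta/4\ge\theta/4.$$

Form a random CNF by including each non-empty $D\subseteq I$ of size at most $u$ as a clause, independently with probability $1-\exp(-\Pr[C=D]/\theta)$. A set $X\in\mathcal F$ satisfies this CNF with probability at least $e^{-1/2}$. Independently of that event, each $i\in X$ is the only active input of some clause with probability at least $1-e^{-1/4}>1/5$.

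Taking expectations in the coding lemma and applying Jensen's inequality gives

$$|\mathcal F|\,e^{-1/2}\,2^{k/(5u)}\le2^n.$$

Hence $k\le5u\log_2(7kL)$. Both $u$ and $\log_2(7kL)$ are at most $\log_2(32k^2L/\theta)$. ∎
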